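# Exact minimax rates for the Sketched Wasserstein Distance: tree metrics, and the sharp lower bound for arbitrary metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bing, Bunea and Niles-Weed proved a minimax lower bound for estimating the Wasserstein distance from $N$ samples on a $K$-point metric space with diameter $D$ and aspect ratio $\kappa$. They left open whether its logarithmic factor and its dependence on $\kappa$ are optimal. We show that neither is. On every such space, and for every $N$, the risk is at least a constant times
$$D\Big(\kappa^{-1}\min\big\{1,\sqrt{K/(N\log K)}\big\}+N^{-1/2}\Big),$$
and this order is attained for all $K\ge3$, $\kappa$ and $N$. The result follows from a formula, exact up to universal constants, for the minimax risk on each individual tree metric at each sample size. The lower bound perturbs the square root of a Poisson intensity at all scales simultaneously, and the upper bound uses an explicit estimator. Both carry over to the Sketched Wasserstein Distance between mixtures with known, well-conditioned components.

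**Keywords:** Wasserstein distance, mixture distribution, minimax rate, moment matching, tree metric, topic model.

## 1 Introduction

This paper determines the optimal form of the minimax lower bound of [1] for the Sketched Wasserstein Distance $W^S$. That distance compares two finite mixtures through the Wasserstein distance between their weights. The underlying statistical problem is therefore Wasserstein distance estimation on a finite metric space, and two lines of research bear on it.

**Estimation of Wasserstein distances.** Niles-Weed and Rigollet [11] proved the lower bound $(N\log N)^{-1/s}$ on spaces whose covering numbers are of order $\epsilon^{-s}$ from above and below. Bounds that are tight up to logarithms are also known for smooth densities [10] and under separation constraints [7]. On trees, Do Ba et al. [4] bounded the worst-case sample complexity up to logarithms. Wang, Cai and Li [14] found the minimax rate over classes of trees of given size and height, in a high-dimensional regime.

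**Estimation of non-smooth functionals.** Approximating $|x|$ by smooth functions can gain a logarithm over plug-in estimators, and priors with matching moments limit this gain [2, 9]. For total variation on $K$ symbols, the rate is $\sqrt{K/(N\log N)}$ when $N\gtrsim K/\log K$ and $\log N\lesssim\log K$ [6, 13]. The lower bounds of [1, 11] compare the Wasserstein distance with total variation, and pay for the distortion of the comparison.

### 1.1 The minimax problem

Let $(\mathcal X,d)$ be a metric space with $K\ge2$ points. Write $D$ for its diameter and $\kappa=D/\min_{x\ne y}d(x,y)$. Let $W$ be the 1-Wasserstein distance on $\mathscr P(\mathcal X)$, and set
$$R_N(\mathcal X)=\inf_{\widehat W}\sup_{\alpha,\beta\in\mathscr P(\mathcal X)}\mathbb E\,|\widehat W-W(\alpha,\beta)|,$$
where $\widehat W$ is based on $N$ independent draws from each of $\alpha$ and $\beta$. Theorem 5 of [1] states that, for $N\ge CK$,
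$$R_N(\mathcal X)\gtrsim D\Big(\kappa^{-2}\sqrt{\frac{K}{N(\log K)^2}}\ \vee\ \frac1{\sqrt N}\Big).\tag{1}$$
Its authors ask whether the logarithmic factors can be removed, and whether the dependence on $\kappa$ is optimal.

### 1.2 Our contributions

#### 1.2.1 The rate on every tree metric

In Section 2 we compute $R_N(\mathcal X)$, up to universal constants, for every tree metric and every $N\ge1$. In contrast to [4, 14], the answer is specific to the given tree and its edge lengths. No relation between $K$ and $N$ is assumed.

#### 1.2.2 The sharp lower bound for arbitrary metrics

In Section 3 we improve the first term of (1) by a factor of order $\kappa\sqrt{\log K}$, remove the condition $N\ge CK$, and show that the resulting bound is the best possible. Thus the correct power of $\kappa$ is $-1$, and exactly half of the logarithm can be removed. We obtain this from a stronger bound in terms of packings, which does not involve $\kappa$. Section 4 transfers the results to $W^S$.

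For an individual metric that is not a tree metric, we prove a lower bound only. We do not claim that it is the rate for that metric.

**Notation.** The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal positive constants. The probability simplex in $\mathbb R^m$ is $\Delta_m$, and $\|B\|_{1,\infty}$ is the largest $\ell_1$ norm of a column of $B$. For $p\in[0,1]$, real $N\ge1$ and integer $k\ge1$, let
$$\omega(p)=\sqrt{\frac p{\log(e/p)}},\qquad \phi_N(p)=p\wedge\frac{\omega(p)}{\sqrt N},\qquad \psi(k,N)=k\phi_N(1/k)=1\wedge\sqrt{\frac k{N\log(ek)}},$$
with $\omega(0)=0$. The functions $\omega$ and $\phi_N$ are nondecreasing, while $\omega(p)/p$ and $\phi_N(p)/p$ are nonincreasing. In particular $\phi_N(p)\le(1+kp)\phi_N(1/k)$, so
$$\sum_{i=1}^k\phi_N(p_i)\le2\psi(k,N)\qquad\text{whenever }\sum_{i=1}^kp_i\le1.\tag{2}$$
Multiplying $N$ by a constant changes $\phi_N$ by at most a constant factor. We allow randomized estimators, since averaging out the randomization does not increase the risk.

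## 2 The minimax rate for tree metrics

We call $d$ a *tree metric* if $\mathcal X$ is a set of vertices of a finite tree with edge lengths $w_\tau>0$, and $d$ is the path length. The discrete metric, all ultrametrics and all finite subsets of the line are examples.

Root the tree at any $o\in\mathcal X$. Let $T_\tau$ be the set of points of $\mathcal X$ that the edge $\tau$ separates from $o$, and delete the edges for which $T_\tau$ is empty. It is well known (see, e.g., [5]) that
$$W(\alpha,\beta)=\sum_\tau w_\tau|\alpha(T_\tau)-\beta(T_\tau)|.\tag{3}$$

**Theorem 1.** *For every tree metric and every $N\ge1$,*
$$R_N(\mathcal X)\asymp\Psi_N(\mathcal X):=\max_{\alpha\in\mathscr P(\mathcal X)}\sum_\tau w_\tau\,\phi_N\big(\alpha(T_\tau)\big).$$

*Proof.* See Appendix A.1 for the lower bound and Appendix A.2 for the upper bound. □

**Remark 1 (Examples).** For the discrete metric, Theorem 1 and (2) give $R_N\asymp\psi(K,N)$. This extends the total variation rate of [6] to all $N$.

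Next let $\mathcal X$ consist of the root and leaves of a complete $b$-ary tree of depth $J$, with edges of length $2^{-j}$ at level $j$. Then
$$R_N\asymp\sum_{j=1}^J2^{-j}\psi(b^j,N).$$
For $b=4$ and $N\ge K$, this is of order $\sqrt{\log K/N}$, whereas (1) gives only $N^{-1/2}$. Here no single level accounts for the risk. For fixed $b>4$ and $K\ge N\log N$, the order is $(N\log N)^{-1/s}$ with $s=\log_2b$.

### 2.1 The estimator

We first estimate $|\lambda-\mu|$ from independent counts $P\sim\mathrm{Poi}(\lambda)$ and $P'\sim\mathrm{Poi}(\mu)$. For a bandwidth $\Omega\ge1/4$, let
$$\tilde h(z)=\frac2\pi\int_0^\Omega\frac{1-e^{t^2}\cos(tz)}{t^2}\,dt.$$
Given $(P,P')$, let $U,V\ge0$ be independent, with $U^2\sim\chi^2_{2P+1}$ and $V^2\sim\chi^2_{2P'+1}$. Define
$$G_\Omega(P,P')=\tfrac12\,\mathbb E\big[\tilde h(U-V)\,\tilde h(U+V)\mid P,P'\big].\tag{4}$$
This combines the factorization $|\lambda-\mu|=|\sqrt\lambda-\sqrt\mu|(\sqrt\lambda+\sqrt\mu)$, used in [6], with Fourier approximation in the spirit of [9]. The chi-square randomization makes the noise exactly Gaussian, so one formula covers both small and large counts.

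Now set $\nu=N/8$. From each of $\alpha$ and $\beta$, take a pilot sample and a main sample, with four independent $\mathrm{Poi}(\nu)$ sizes. If any size exceeds $N/2$, output $0$. Let $P^0_\tau$ be the total count of the two pilot samples in $T_\tau$, and let $P_\tau,P'_\tau$ be the counts of the two main samples. Put
$$\widehat p_\tau=1\wedge\frac{P_\tau^0+1}{2\nu},\qquad\Omega_\tau=\frac14\sqrt{\log(e/\widehat p_\tau)},\qquad\widehat W=\frac1\nu\sum_\tau w_\tau G_{\Omega_\tau}(P_\tau,P'_\tau),\tag{5}$$
and clip $\widehat W$ to $[0,D]$.

### 2.2 The priors

The priors in [1, 6] perturb each probability independently, which limits them to one scale. We instead perturb all Haar coefficients of the *square root* of the intensity, and match a number of moments proportional to the depth of the coefficient. The square root removes the positivity constraint. It also allows an indistinguishability bound that does not depend on the other coefficients (Lemma 2).

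As in [1, 3, 11], we need a multiplicative gap between the priors. Lemma 3 provides one with an additional feature: the larger variable is close to a Gaussian.

## 3 Minimax lower bound for arbitrary metrics

To pass from trees to general spaces, we use the fact that a *signed* linear map can be simulated on the difference of two distributions.

**Lemma 1.** *Let $B\in\mathbb R^{K\times p}$ satisfy $\|B\|_{1,\infty}\le\Lambda$, and let $r,s\in\Delta_p$ be such that the entries of $B(r-s)$ sum to zero. There is a procedure, not depending on $r$ or $s$, that turns $2N$ draws from each of $r,s$ into $N$ independent draws from each of two distributions $\alpha',\beta'\in\Delta_K$ with*
$$\alpha'-\beta'=\frac{B(r-s)}{2\Lambda}.$$

*Proof.* See Appendix A.3. □

For $2\le k\le K$, let $\rho_k$ be the largest $\rho$ such that $\mathcal X$ contains $k$ points at mutual distances at least $\rho$. Thus $\rho_2=D$ and $\rho_K=D/\kappa$.

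**Theorem 2.** *Let $(\mathcal X,d)$ be any finite metric space and let $N\ge1$. If $(x_i,y_i)_{i\le m}$ is a perfect matching of minimum total length of some $2m$ distinct points of $\mathcal X$, then*
$$R_N(\mathcal X)\gtrsim\max_{p\in\Delta_m}\sum_{i=1}^md(x_i,y_i)\,\phi_N(p_i).\tag{6}$$
*Consequently,*
$$R_N(\mathcal X)\gtrsim\max_{2\le k\le K}\rho_k\,\psi(k,N)\ \ge\ D\Big(\frac{\psi(K,N)}\kappa\vee\frac1{\sqrt N}\Big).\tag{7}$$

*Proof.* See Appendix A.4. □

The proof uses the isometric copy of $\ell_1^m$ that Khan, Mim and Ostrovskii [8] found in every transportation cost space on $2m$ points. Since this copy has no distortion, no factor of $\kappa$ is lost in (6). The next corollary settles the two questions about (1).

**Corollary 1.** *For all $K\ge3$, $\kappa\ge1$, $D>0$ and $N\ge1$,*
$$\inf_{\mathcal X}R_N(\mathcal X)\asymp D\Big(\frac1\kappa\min\Big\{1,\sqrt{\frac K{N\log K}}\Big\}+\frac1{\sqrt N}\Big),$$
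*where the infimum is over $K$-point metric spaces with diameter $D$ and aspect ratio $\kappa$. A single space attains this order for all $N$.*

*Proof.* The lower bound is (7). For the upper bound, put $\rho=D/\kappa$. Let $\mathcal X$ be the leaves of a star with $K-1$ edges of length $\rho/2$ and one edge of length $D-\rho/2$. The nonzero distances are $\rho$ and $D$. Root the star at the leaf of the last edge. By (2), $\Psi_N\le D/\sqrt N+\rho\,\psi(K,N)$, and Theorem 1 applies. □

**Remark 2.** Restricting to finite subsets extends the first inequality of (7) to infinite spaces. If $\rho_k\gtrsim k^{-1/s}$, the choice $k\asymp N\log N$ gives the lower bound $(N\log N)^{-1/s}$ of [11] for $W$, without any upper bound on the covering numbers. The trees of Remark 1 attain this order.

## 4 Application to $W^S$ estimation in topic models

Let $A\in\mathbb R^{p\times K}$ be known, with linearly independent columns $A_k\in\Delta_p$. Let $\mathcal X$ be the set of these columns, equipped with any metric $d$. By [1, Theorem 1], $W^S(A\alpha,A\beta)=W(\alpha,\beta)$. Write $R_N^S(A,d)$ for the minimax risk of estimating this quantity from $N$ draws from each of $A\alpha$ and $A\beta$, and set
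$$\Lambda_A=\min\{\|B\|_{1,\infty}:BA=\mathbf I_K\}.$$

**Theorem 3.** *For every such $A$ and $d$, and every $N\ge2$,*
$$R_N(\mathcal X)\le R^S_N(A,d)\le2\Lambda_A\,R_{\lfloor N/2\rfloor}(\mathcal X).$$
*In particular, (6) and (7) hold for $R_N^S(A,d)$. If $d$ is a tree metric, then*
$$\Psi_N(\mathcal X)\lesssim R_N^S(A,d)\lesssim\Lambda_A\Psi_N(\mathcal X).$$

*Proof.* See Appendix A.5. □

**Remark 3.** If every topic puts mass at least $a$ on its anchor words, that is, on words used by no other topic, then $\Lambda_A\le1/a$. In general, the weighted least squares inverse of [1] gives $\Lambda_A\le\|M^{-1}\|_{1,\infty}$, where $M=A^\top\mathrm{diag}(A\mathbf 1_K)^{-1}A$ after unused words are removed. This norm already appears in [1, Theorem 4]. When $\Lambda_A=\mathcal O(1)$, Theorem 3 gives the exact rate for $W^S$ under every tree metric on the topics. We do not claim that the dependence on $\Lambda_A$ is optimal.

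## A Proofs

### A.1 Proof of the lower bound in Theorem 1

*Proof.* We use Lemmas 2–4 of Appendix A.1.1, together with the parametric bound
$$R_N(\mathcal X)\gtrsim D/\sqrt N.\tag{8}$$
For (8), take $x,y$ at distance $D$ and $\beta=\delta_x$. Then apply Le Cam's method [12] to the two laws on $\{x,y\}$ with $\alpha(y)=1/2$ and $\alpha(y)=1/2+1/(4\sqrt N)$.

Let $H\ge1$ and $\varepsilon\in(0,1)$ be universal constants, to be fixed in Step 4. Until then, $c$ and $C$ do not depend on them. Since $R_N$ is nonincreasing in $N$, we may assume $N\ge2/\varepsilon^2$. Let $J\ge1$ be the largest integer with $2^J/J\le\varepsilon^2N$, and put $n=2^J$. Then
$$\varepsilon^2N/2\le n/J\le\varepsilon^2N.\tag{9}$$

**Step 1: discretization.** Let $\alpha^*$ attain $\Psi_N$, and write $\alpha^*_\tau=\alpha^*(T_\tau)$. Order $\mathcal X$ by depth-first search, so that each $T_\tau$ consists of consecutive points. Partition $[0,1)$, in this order, into half-open intervals of lengths $\alpha^*(x)$.

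For $\zeta$ uniform on $[0,1)$ and $i\in[n]$, let $y_i$ be the point whose interval contains $(i-1+\zeta)/n$. Then $I_\tau=\{i:y_i\in T_\tau\}$ is an interval of integers. Its cardinality is $\lfloor n\alpha_\tau^*\rfloor$ or $\lceil n\alpha_\tau^*\rceil$, and has mean $n\alpha^*_\tau$. Put $p_\tau=|I_\tau|/n$.

If $n\alpha_\tau^*\ge1$, then $p_\tau\ge\alpha^*_\tau/2$, so $\omega(p_\tau)\ge\omega(\alpha_\tau^*)/2$. Otherwise, by (9),
$$\mathbb E\,\omega(p_\tau)=\alpha_\tau^*\sqrt{n/\log(en)}\ge c\varepsilon\sqrt N\alpha_\tau^*.$$
We can therefore fix $\zeta$ so that
$$\Phi:=\sum_\tau w_\tau\omega(p_\tau)\ge c\varepsilon\sqrt N\,\Psi_N.$$
It remains to prove $R_N\gtrsim\Phi/\sqrt N$. By (8), we may assume $\Phi\ge2D$. The edges with $p_\tau>1/2$ lie on one path from the root, so their total length is at most $D$. Hence
$$\sum_{\tau:\,p_\tau\le1/2}w_\tau\omega(p_\tau)\ge\Phi/2.\tag{10}$$

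**Step 2: the priors.** Let $(h_e)$ be the nonconstant Haar vectors of $\mathbb R^n$. At each depth $q=0,\dots,J-1$ there are $2^q$ of them, supported on the dyadic blocks of length $n2^{-q}$. Each equals $(2^q/n)^{1/2}$ on the first half of its block and $-(2^q/n)^{1/2}$ on the second half. They form an orthonormal basis of $\mathbf 1^\perp$.

For $e$ of depth $q$, set $L_e=2q+3$. Take independent triples $(X_e,Y_e,\gamma_e)$ from Lemma 3 with parameters $(L_e,H)$, using the same law for all $e$ of a given depth. Define
$$\xi=\sum_e\frac{X_e}{\sqrt{L_e}}h_e\ \text{ under }\pi_1,\qquad\xi=\sum_e\frac{Y_e}{\sqrt{L_e}}h_e\ \text{ under }\pi_0.$$
With $a_0=\sqrt{8N/n}$ and $t=1/(8H)$, let
$$\lambda_i=(a_0+t\xi_i)^2,\qquad\alpha_\lambda=\frac1{\|\lambda\|_1}\sum_i\lambda_i\delta_{y_i},\qquad\beta=\frac1n\sum_i\delta_{y_i}.$$
Since $\xi\perp\mathbf 1$, we have $\|\lambda\|_1=8N+t^2\|\xi\|_2^2\ge8N$.

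Let $\mathbb P_j$ be the mixture of $\bigotimes_i\mathrm{Poi}(\lambda_i)$ under $\pi_j$. Replace $X_e$ by $Y_e$ one index at a time, conditioning on the other coefficients. In each replacement, the vector $a_0\mathbf 1+t\xi$ has the form $a+Ub$. Here $U$ is $X_e/(HL_e)$ or $Y_e/(HL_e)$, and $b=tH\sqrt{L_e}\,h_e$ satisfies $\|b\|_2^2=L_e/64$. Lemma 2 and the convexity of total variation give
$$d_{\rm TV}(\mathbb P_0,\mathbb P_1)\le\sum_{q\ge0}2^q2^{-2q-3}=\frac14.\tag{11}$$

**Step 3: the functional.** By (3),
$$W(\alpha_\lambda,\beta)=\frac{2a_0t}{\|\lambda\|_1}\,Z,\qquad Z=\sum_\tau w_\tau\Big|S_\tau+\frac t{2a_0}Q_\tau\Big|,\tag{12}$$
where
$$S_\tau=\sum_{i\in I_\tau}\xi_i,\qquad Q_\tau=\sum_{i=1}^n(\mathbf 1_{I_\tau}(i)-p_\tau)\,\xi_i^2.$$
Edges with $p_\tau=0$ contribute nothing. Fix an edge with $p=p_\tau\ge1/n$.

*The linear term.* Put $c_e=\langle h_e,\mathbf 1_{I_\tau}\rangle/\sqrt n$ and $q_*=\log_2(1/p)$. Since $I_\tau$ is an interval, at most two of the $c_e$ at depth $q$ are nonzero. They satisfy
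$$|c_e|\le\min\{2^{-q/2},\,p2^{q/2}\}=\sqrt p\,2^{-|q-q_*|/2}.$$
Using $(q_*+1)/(q+1)\le1+|q-q_*|$, we obtain
$$\sum_e|c_e|/\sqrt{L_e}\le C\omega(p).\tag{13}$$
Let $S_\tau^\gamma=\sqrt n\sum_e\gamma_ec_e/\sqrt{L_e}$. This is a centered Gaussian variable, and we denote its standard deviation by $\sigma_\tau$. Parseval's identity gives $\sum_ec_e^2=p(1-p)$, and the depths $q>q_*+4$ contribute at most $p/4$ to this sum. At the remaining depths, $L_e\le C\log(e/p)$. Therefore
$$\sigma_\tau\ge c\sqrt n\,\omega(p)\qquad\text{if }p\le1/2.\tag{14}$$

*The quadratic term.* Under either prior, $\mathbb E\xi_i^2$ does not depend on $i$, and it is at most $C\sum_{q<J}2^q/(n(q+1))\le C/J$. Thus $\mathbb EQ_\tau=0$ and, by (9),
$$\mathbb E\,\|\lambda\|_1-8N\le C\varepsilon^2N.\tag{15}$$
Let $\Gamma=\mathrm{diag}(\mathbf 1_{I_\tau}-p\mathbf 1)$. Then $Q_\tau$ is a quadratic form in the independent centered variables $X_e$, or $Y_e$, with matrix $m_{ee'}=\langle h_e,\Gamma h_{e'}\rangle/\sqrt{L_eL_{e'}}$. The moment bounds of Lemma 3 give $\mathrm{Var}(Q_\tau)\le CH^2\sum_{e,e'}m_{ee'}^2$. By the inequality $2/(L_eL_{e'})\le L_e^{-2}+L_{e'}^{-2}$ and Bessel's inequality,
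$$\sum_{e,e'}m_{ee'}^2\le\sum_e\frac{\|\Gamma h_e\|_2^2}{L_e^2}=\Big(\sum_i\Gamma_{ii}^2\Big)\sum_{q<J}\frac{2^q}{n(2q+3)^2}\le\frac{Cnp}{J^2}.$$
Since $tH=1/8$ and $\log(e/p)\le2J$, it follows that
$$\frac t{2a_0}\mathbb E|Q_\tau|\le C\sqrt{\frac n{NJ}}\sqrt{\frac{np}J}\le C\varepsilon\sqrt n\,\omega(p).\tag{16}$$

**Step 4: separation.** Let $Z^\gamma=\sum_\tau w_\tau|S^\gamma_\tau|$. Lemma 3, (13) and (16) give
$$\mathbb E_{\pi_0}Z+\mathbb E_{\pi_1}|Z-Z^\gamma|\le C(H^{-1}+\varepsilon)\sqrt n\,\Phi.\tag{17}$$
For each edge, $\mathbb P(|S_\tau^\gamma|<\sigma_\tau/32)\le1/32$. By Markov's inequality, with probability at least $15/16$ the edges for which this event occurs carry at most half of $\sum_\tau w_\tau\sigma_\tau$. In that case, by (10) and (14),
$$Z^\gamma\ge\frac1{64}\sum_\tau w_\tau\sigma_\tau\ge5c_1\sqrt n\,\Phi,$$
where $c_1>0$ does not depend on $H$ or $\varepsilon$.

Now fix $H$ large and $\varepsilon$ small. By (15), (17) and Markov's inequality, each of the following holds with probability at least $7/8$:

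- under $\pi_0$, $Z\le c_1\sqrt n\,\Phi$;
- under $\pi_1$, $Z\ge4c_1\sqrt n\,\Phi$ and $\|\lambda\|_1\le16N$.

Put $\theta=2tc_1\Phi/\sqrt{8N}$. By (12), these two events imply $W(\alpha_\lambda,\beta)\le\theta$ and $W(\alpha_\lambda,\beta)\ge2\theta$, respectively. Lemma 4 and (11) yield $R_N\ge\theta/32\gtrsim\Phi/\sqrt N$. □

#### A.1.1 Lemmata used in the proof of the lower bound

**Lemma 2.** *For $a,b\in\mathbb R^n$, let $\mathbb Q_u=\bigotimes_i\mathrm{Poi}((a_i+ub_i)^2)$. Let $U,U'$ take values in $[-1,1]$ and have the same first $L$ moments. If $\|b\|_2^2\le L/50$, then*
$$d_{\rm TV}(\mathbb E\mathbb Q_U,\mathbb E\mathbb Q_{U'})\le2^{-L}.$$

*Proof.* For complex $u$, put $z_i=a_i+ub_i$ and $\mathbb Q_u(k)=\prod_ie^{-z_i^2}z_i^{2k_i}/k_i!$. Then
$$\sum_k|\mathbb Q_u(k)|=\exp\Big(\sum_i\big(|z_i|^2-\mathrm{Re}\,z_i^2\big)\Big)=\exp\big(2(\mathrm{Im}\,u)^2\|b\|_2^2\big),$$
and the series converges locally uniformly. For any set $E$ of count vectors, $u\mapsto\mathbb Q_u(E)$ is therefore entire. By Cauchy's estimate on $|u|=4$, its $j$th Taylor coefficient has modulus at most $4^{-j}e^{32\|b\|_2^2}\le4^{-j}2^L$. The terms of degree at most $L$ cancel, so
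$$|\mathbb E\mathbb Q_U(E)-\mathbb E\mathbb Q_{U'}(E)|\le2\cdot2^L\sum_{j>L}4^{-j}\le2^{-L}.\qquad\square$$

**Lemma 3.** *Let $L\ge3$ be an integer and let $H\ge1$. There exist symmetric variables $X,Y$ with values in $[-HL,HL]$ and a standard Gaussian $\gamma$, on one probability space, such that $X$ and $Y$ have the same first $L$ moments and*
$$\mathbb E|X-\gamma|+\mathbb E|Y|\le C/H,\qquad\mathbb EX^2+\mathbb EY^2\le C,\qquad\mathbb EX^4+\mathbb EY^4\le CH^2.$$

*Proof.* Let $X_0=\gamma\mathbf 1\{|\gamma|\le H\}$ and $S=\arcsin(X_0/(HL))$. Then $S$ is symmetric, $|S|\le2/L$ and $\mathbb ES^2\le4/(HL)^2$.

Fix a smooth, even, compactly supported function $\chi$ equal to $1$ on $[-1,1]$. Consider the de la Vallée Poussin type kernel
$$F(t)=\frac1{2\pi}\sum_{k\in\mathbb Z}\chi(k/L)e^{ikt}.$$
Poisson summation and the rapid decay of $\widehat\chi$ give $|F''(t)|\le CL^3(1+L|t|)^{-6}$ for $|t|\le4$. On $[-\pi,\pi]$, define the even function $g(t)=\mathbb EF(t-S)-F(t)$. Since $\mathbb ES=0$, Taylor's formula gives
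$$|g(t)|\le CH^{-2}L(1+L|t|)^{-6}.$$
Moreover, $\int_{-\pi}^\pi fg=\mathbb Ef(S)-f(0)$ for every trigonometric polynomial $f$ of degree at most $L$.

Let $\eta_+$ and $\eta_-$ be the images of $g_+(t)\,dt$ and $g_-(t)\,dt$ under $t\mapsto HL\sin t$. These measures are symmetric and have a common total mass $m$. They satisfy
$$\int x^j\,d(\eta_+-\eta_-)=\mathbb EX_0^j\quad(1\le j\le L),\qquad\int|x|^j\,d\eta_\pm\le CH^{j-2}\quad(0\le j\le4).$$
Take
$$\mathrm{Law}(X)=\frac{\mathrm{Law}(X_0)+\eta_-}{1+m},\qquad\mathrm{Law}(Y)=\frac{\delta_0+\eta_+}{1+m}.$$
Their first $L$ moments agree. To couple $X$ with $\gamma$, set $X=X_0$ on an independent event of probability $1/(1+m)$, and otherwise draw $X$ from $\eta_-/m$. The stated bounds follow from those on $\eta_\pm$ and from $\mathbb E|\gamma-X_0|\le1/H$. □

The last lemma is a version of the method of two fuzzy hypotheses [12].

**Lemma 4.** *In the notation of Step 2, suppose that $\|\lambda\|_1\ge8N$ almost surely, that $d_{\rm TV}(\mathbb P_0,\mathbb P_1)\le1/4$, and that*
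$$\pi_0\big(W(\alpha_\lambda,\beta)\le\theta\big)\ge7/8,\qquad\pi_1\big(W(\alpha_\lambda,\beta)\ge2\theta\big)\ge7/8.$$
*Then $R_N(\mathcal X)\ge\theta/32$.*

*Proof.* Suppose that some estimator has maximal risk below $\theta/32$. Given the Poisson counts, list the corresponding points $y_i$ in random order. The probability of having fewer than $N$ points is at most $e^{N-8N(1-1/e)}<1/16$. Given $\lambda$, and given that there are at least $N$ points, the first $N$ are i.i.d. from $\alpha_\lambda$.

Apply the estimator to these points and a fresh sample from $\beta$, and compare the result with $3\theta/2$. By Markov's inequality, this test errs with probability at most $1/8+1/16+1/16=1/4$ under each $\mathbb P_j$. Hence $d_{\rm TV}(\mathbb P_0,\mathbb P_1)\ge1/2$, a contradiction. □

### A.2 Proof of the upper bound in Theorem 1

*Proof.* A point mass at a point farthest from $o$ shows that $\Psi_N\ge D/(2\sqrt N)$. We may therefore assume $N\ge8$, so that $\nu\ge1$. By Chebyshev's inequality, one of the four sample sizes exceeds $N/2$ with probability at most $4/N$. This adds at most $4D/N$ to the risk. It thus suffices to analyze (5) with unrestricted Poisson sizes and without clipping.

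Put $p_\tau=(\alpha+\beta)(T_\tau)/2$. Let $b_\tau$ and $v_\tau$ be the absolute bias and the variance of $G_{\Omega_\tau}(P_\tau,P'_\tau)$ as an estimator of $\nu|\alpha(T_\tau)-\beta(T_\tau)|$, conditionally on the pilot samples. We claim that
$$\mathbb Eb_\tau\le C\nu\,\phi_\nu(p_\tau),\qquad\mathbb Ev_\tau\le C\nu^{3/2}\phi_\nu(p_\tau).\tag{18}$$
Drop the index $\tau$ and apply Lemma 5 of Appendix A.2.1 with $s=2\nu p$. Both quantities vanish if $p=0$, so let $p>0$.

*Bias.* If $p<\nu^{-2}$, then $\nu p\log(e/p)\le\sqrt p\log(e/p)\le2$. Hence $\phi_\nu(p)\ge p/\sqrt2$, and the bound $b\le s$ suffices.

If $p\ge\nu^{-2}$, then $\bar p:=\mathbb E\widehat p\le p+1/(2\nu)\le\frac32\sqrt p$. Markov's inequality gives $\mathbb P(\widehat p>\sqrt{\bar p})\le\sqrt{\bar p}$, so
$$\mathbb E\,\Omega^{-1}\le4\sqrt{\bar p}+\frac4{\sqrt{\log(e/\sqrt{\bar p})}}\le\frac C{\sqrt{\log(e/p)}}.$$
Thus $\mathbb Eb\le\min\{s,C\sqrt s\,\mathbb E\Omega^{-1}\}\le C\nu\phi_\nu(p)$.

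*Variance.* We have $e^{4\Omega^2}=(e/\widehat p)^{1/4}$ and $1/\widehat p\le2\nu$. Also $\mathbb E(P^0+1)^{-1}\le1/s$, so $\mathbb E(1/\widehat p)\le2/p$. By Jensen's inequality,
$$\mathbb Ev\le C\nu\min\{\nu^{1/4}p,\ p^{3/4}\}\le C\nu\min\{\sqrt\nu\,p,\ \omega(p)\}.$$
This proves (18).

Each edge occupies a half-open interval of distances from the root. This interval has length $w_\tau$ and lies in $[0,D]$. For $x\in[0,D]$, let $E_x$ be the set of edges whose interval contains $x$. The sets $T_\tau$, $\tau\in E_x$, are disjoint, so the corresponding estimators are independent given the pilot samples. By (3), (18) and the arithmetic–geometric mean inequality,
$$
\begin{aligned}
\mathbb E|\widehat W-W(\alpha,\beta)|&\le\frac1\nu\int_0^D\Big[\sum_{\tau\in E_x}\mathbb Eb_\tau+\Big(\sum_{\tau\in E_x}\mathbb Ev_\tau\Big)^{1/2}\Big]dx\\
&\le C\int_0^D\Big[\sum_{\tau\in E_x}\phi_\nu(p_\tau)+\frac1{\sqrt\nu}\Big]dx\\
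&=C\sum_\tau w_\tau\phi_\nu(p_\tau)+\frac{CD}{\sqrt\nu}.
\end{aligned}
$$
Since $(\alpha+\beta)/2$ is a probability measure, the last expression is at most $C\Psi_N$. □

#### A.2.1 A lemma used in the proof of the upper bound

**Lemma 5.** *Let $s=\lambda+\mu$ and $\Omega\ge1/4$. The estimator (4) satisfies*
$$\big|\mathbb EG_\Omega-|\lambda-\mu|\big|\le\min\{s,\ C\sqrt s/\Omega\},\qquad\mathrm{Var}(G_\Omega)\le Cs\,e^{4\Omega^2}.$$

*Proof.* Let
$$h(z)=\frac2\pi\int_0^\Omega\frac{1-\cos(tz)}{t^2}\,dt.$$
The same expression with $\Omega=\infty$ equals $|z|$. Also $|\tilde h-h|\le\frac2\pi\int_0^\Omega e^{t^2}dt\le Ce^{\Omega^2}$. Hence
$$0\le h(z)\le|z|,\qquad|z|-h(z)\le\frac4{\pi\Omega},\qquad\big|\tilde h(z)-|z|\big|\le Ce^{\Omega^2}.\tag{19}$$
For a standard Gaussian $\gamma$, we have $\mathbb E\cos(t(z+\sqrt2\gamma))=e^{-t^2}\cos(tz)$. Therefore $\mathbb E\tilde h(z+\sqrt2\gamma)=h(z)$.

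Put $a=\sqrt{2\lambda}$ and $b=\sqrt{2\mu}$. By the Poisson mixture representation of the noncentral chi-square law, $(U,V)$ is distributed as $(|a+\gamma_1|,|b+\gamma_2|)$, where $\gamma_1,\gamma_2$ are independent standard Gaussians. Since $\tilde h$ is even, the quantity $\tilde G=\frac12\tilde h(U-V)\tilde h(U+V)$ is unchanged when $U$ or $V$ changes sign. Rotating $(\gamma_1,\gamma_2)$, we get
$$\tilde G\overset d=\tfrac12\,\tilde h(a-b+\sqrt2\gamma_1)\,\tilde h(a+b+\sqrt2\gamma_2).\tag{20}$$
Thus $\mathbb EG_\Omega=\frac12h(a-b)h(a+b)$, while $|\lambda-\mu|=\frac12|a-b|(a+b)\le s$. The bias bound follows from (19) and $|a\pm b|\le2\sqrt s$.

By (19), the two independent factors in (20) are within $Ce^{\Omega^2}$ of $|a-b|$ and $a+b$, respectively, in $L^2$. Therefore
$$\mathrm{Var}(G_\Omega)\le\mathrm{Var}(\tilde G)\le C(1+s)e^{4\Omega^2},$$
which suffices for $s\ge1$.

For $s<1$, note that $G_\Omega(0,0)=0$, by the formula for the mean at $\lambda=\mu=0$. Moreover, $|\tilde G|\le Ce^{2\Omega^2}(1+U^2+V^2)$ and $\mathbb E[U^2+V^2\mid P,P']=2(P+P'+1)$. Hence $|G_\Omega|\le Ce^{2\Omega^2}(P+P')$, and $\mathbb EG_\Omega^2\le Ce^{4\Omega^2}(s+s^2)$. □

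### A.3 Proof of Lemma 1

*Proof.* Write $B/\Lambda=B_+-B_-$ with entrywise positive and negative parts. The columns of $B_\pm$ sum to at most one.

To draw from $\alpha'$, toss a fair coin. On heads, take a fresh $j\sim r$ and output $k$ with probability $(B_+)_{kj}$. On tails, take a fresh $j\sim s$ and output $k$ with probability $(B_-)_{kj}$. In both cases, output the symbol $1$ with the remaining probability. Define $\beta'$ in the same way with $r$ and $s$ exchanged.

Then $\alpha'-\beta'=B(r-s)/(2\Lambda)+z\delta_1$ for some real $z$, and comparing total masses gives $z=0$. Each of the $2N$ outputs uses one input draw. □

### A.4 Proof of Theorem 2

*Proof.* For a signed measure $\mu$ of total mass zero, let $\|\mu\|$ be the supremum of $\int f\,d\mu$ over 1-Lipschitz $f$. Thus $W(\alpha,\beta)=\|\alpha-\beta\|$. Put $v_i=\delta_{x_i}-\delta_{y_i}$ and $d_i=d(x_i,y_i)$. We use the identity
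$$\Big\|\sum_it_iv_i\Big\|=\sum_i|t_i|d_i\qquad(t\in\mathbb R^m)\tag{21}$$
from the proof of [8, Theorem 1.5], and include a short derivation.

The inequality $\le$ is the triangle inequality. For the converse, we may assume $0\le t_i\le1$, after rescaling and exchanging $x_i$ with $y_i$ where needed. By Birkhoff's theorem, $\|\sum_iv_i\|$ is the length of some perfect matching of the $2m$ points. Minimality then gives
$$\sum_id_i\le\Big\|\sum_iv_i\Big\|\le\Big\|\sum_it_iv_i\Big\|+\sum_i(1-t_i)d_i,$$
which proves (21).

Let $\mathcal Y=\{0,1,\dots,m\}$ be the star with center $0$ and edge lengths $d_i$. Let $B$ have column $v_i$ at $i\ge1$ and a zero column at $0$. Its columns sum to zero, and $\|B\|_{1,\infty}=2$. For $r,s\in\mathscr P(\mathcal Y)$, the distributions of Lemma 1 satisfy, by (21) and (3),
$$4W(\alpha',\beta')=\sum_{i=1}^md_i|r_i-s_i|=W_{\mathcal Y}(r,s).$$
Hence $R_{2N}(\mathcal Y)\le4R_N(\mathcal X)$. Theorem 1, applied to $\mathcal Y$ rooted at $0$, gives (6).

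For (7), take $k$ points at mutual distances at least $\rho_k$. Match $2m$ of them optimally, where $m=\lfloor k/2\rfloor\ge k/3$. With $p$ uniform, the sum in (6) is at least $\rho_k\,m\phi_N(1/m)\ge\rho_k\psi(k,N)/3$. The second inequality in (7) follows by taking $k=K$ and $k=2$. □

### A.5 Proof of Theorem 3

*Proof.* A draw $k\sim\alpha$, followed by a draw from $A_k$, is a draw from $A\alpha$. This proves the first inequality.

For the second, let $B$ attain $\Lambda_A$. If $r=A\alpha$ and $s=A\beta$, then $B(r-s)=\alpha-\beta$. Lemma 1 supplies $\lfloor N/2\rfloor$ draws from each of two distributions satisfying $2\Lambda_AW(\alpha',\beta')=W^S(r,s)$. Apply an estimator of $W(\alpha',\beta')$ to these draws and multiply the result by $2\Lambda_A$. The remaining statements follow from Theorems 1 and 2. □

## References

[1] BING, X., BUNEA, F. and NILES-WEED, J. (2022). The Sketched Wasserstein Distance for mixture distributions. arXiv:2206.12768. Later versions are titled *Estimation and inference for the Wasserstein distance between mixing measures in topic models*; theorem numbers here refer to the original.

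[2] CAI, T. T. and LOW, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

[3] CANONNE, C. L., JAIN, A., KAMATH, G. and LI, J. (2022). The price of tolerance in distribution testing. In *Conference on Learning Theory*.

[4] DO BA, K., NGUYEN, H. L., NGUYEN, H. N. and RUBINFELD, R. (2011). Sublinear time algorithms for earth mover's distance. *Theory Comput. Syst.* **48** 428–442.

[5] EVANS, S. N. and MATSEN, F. A. (2012). The phylogenetic Kantorovich–Rubinstein metric for environmental sequence samples. *J. R. Stat. Soc. Ser. B* **74** 569–592.

[6] JIAO, J., HAN, Y. and WEISSMAN, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* **64** 6672–6706.

[7] KATO, K. and WANG, B. (2026). Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.

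[8] KHAN, S. S., MIM, M. and OSTROVSKII, M. I. (2019). Isometric copies of $\ell_\infty^n$ and $\ell_1^n$ in transportation cost spaces on finite metric spaces. arXiv:1907.01155.

[9] LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

[10] LIANG, T. (2019). On the minimax optimality of estimating the Wasserstein metric. arXiv:1908.10324.

[11] NILES-WEED, J. and RIGOLLET, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* **28** 2663–2688.

[12] TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[13] VALIANT, G. and VALIANT, P. (2011). The power of linear estimators. In *IEEE Symposium on Foundations of Computer Science*.

[14] WANG, S., CAI, T. T. and LI, H. (2021). Optimal estimation of Wasserstein distance on a tree with an application to microbiome studies. *J. Amer. Statist. Assoc.* **116** 1237–1253.
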